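# Among statistics of independent data, a coin count is asymptotically the easiest to privatise

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who must protect a data set would like a private estimate to stay close to the non-private one. Honkela et al. [1] showed that a distance of order $1/n$ is attainable in Bayesian linear regression with $n$ bounded records, and unavoidable on worst-case data for exponential families. They conjectured that more difficult problems allow no faster rate. However, worst-case data sets say little about sampled data, and the known sharp bounds concern particular statistics. Here we find the least asymptotic cost of privacy over all statistics of independent records. For fixed $\epsilon$, every $\epsilon$-differentially private release of a square-integrable statistic has mean squared error at least $(2-o(1))/(n\sinh^2(\epsilon/2))$ times the variance of the statistic. A count of fair coins with geometric noise attains the constant. Among asymptotically normal real statistics, the same count is asymptotically optimal for every even convex loss of the standardised error. The conjecture therefore holds in expectation for estimates whose sampling fluctuations are of order $n^{-1/2}$ or larger. It fails for convergence in probability on sampled data: we construct posterior means that converge at any prescribed polynomial rate, yet can be released exactly with probability tending to one.

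## 1 Introduction

Differential privacy [2] requires a computation to be randomised, and a natural measure of the damage is the distance between the private and non-private results. For a posterior mean, the mean square of this distance under the prior is exactly the Bayes risk added by privacy. Honkela et al. [1] call a mechanism *asymptotically efficiently private* if the distance is $\mathcal O(1/n)$ in probability. The name presumes that no other model or estimator could do better. Testing that presumption requires a lower bound that covers estimators with no formula, no influence function and no continuity in the data.

## 2 The least cost of private estimation

The lower bound in [1] uses two neighbouring data sets whose estimates differ by order $1/n$. Such a pair exists whenever the range of the estimator does not shrink, because any two data sets are joined by $n$ replacements. The pair may be very unlikely to occur, however. We therefore average over sampled data $X=(X_1,\dots,X_n)$, and allow the mechanism to be tailored to their distribution. Privacy must still hold for all data sets.

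Our basic quantity is

$$
\gamma(n,\epsilon)=\inf\frac{\mathbb E\,(M(X)-T(X))^2}{\operatorname{Var}T(X)}. \tag{1}
$$

The infimum is over all distributions of $n$ independent records, all real statistics $T$ of finite positive variance, and all $\epsilon$-differentially private mechanisms $M$.

Earlier work fixes the statistic or the model. Geometric noise is optimal for a count [3], and staircase noise is the optimal additive noise for a given sensitivity [4]. Lower bounds up to constants are known in terms of gross error sensitivity [5] or a local modulus of continuity [6], and in specific statistical models [7, 8]. Private approximation of Gaussian posterior means was studied very recently [9].

The closest result that is uniform over statistics is the sharp contraction bound of Asoodeh and Zhang [10], which treats one record. Combined with the Efron–Stein inequality [11], it gives the right order for (1) but only half of the right constant (Sec. 4.3). That argument is also tied to squared error.

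Here we reduce every statistic to a problem on the line. The reduction has two parts: (i) an *isoperimetric inequality* replaces the data by one Gaussian variable, and (ii) *optimal private tests* replace the mechanism by geometric noise.

The first part is a discrete counterpart of Ehrhard's Gaussian rearrangement [12]. It uses a Gaussian-shaped version of Harper's inequalities for Hamming neighbourhoods [13], proved by induction on the records as in [14]. The second part uses the extremal tests that Awan and Slavković found for binomial data [15].

## 3 Results

Let $G$ be two-sided geometric noise, with $\Pr(G=g)\propto e^{-\epsilon|g|}$ on the integers. Its variance is

$$
v=\frac1{2\sinh^2(\epsilon/2)} .
$$

For every $n\ge1$ and $\epsilon>0$ we prove (Theorem 2)

$$
\boxed{\;\frac{4v}{n+\ln n+23+33v}\;\le\;\gamma(n,\epsilon)\;\le\;\frac{4v}{n+4v}\;} \tag{2}
$$

The two sides are asymptotically equal whenever $n\to\infty$ and $n\epsilon^2\to\infty$. At $n=800$ and $\epsilon=2$, values used in the experiments of [1], they place $\gamma$ between $0.00172$ and $0.00181$. The upper bound comes from a count of fair coins.

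Equivalently, (2) determines how close to one the maximal correlation between independent records and a private output can be. It also sharpens the Cramér–Rao bound for unbiased private estimates by $4v-o(1)$ observations, which is about $8/\epsilon^2$ for small fixed $\epsilon$ (Sec. B.3).

The count is extremal for other losses too. Suppose that the records are independent and that $\sqrt n\,(T_n-\theta)$ converges in distribution to $N(0,\sigma^2)$, with $\sigma>0$. Then for all $\epsilon$-differentially private $M_n$ and every even convex loss $\ell$ with $\ell(0)=0$,

$$
\liminf_{n\to\infty}\ \mathbb E\,\ell\big(n(M_n-T_n)\big)\ \ge\ \mathbb E\,\ell(2\sigma G). \tag{3}
$$

For example, the mean absolute distance is at least $(2\sigma-o(1))/(n\sinh\epsilon)$. The bound is attained by a one-dimensional instance of the regression model in [1]. It remains valid under $(\epsilon,\delta)$-differential privacy when $\delta$ tends to zero with $n$, however slowly.

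Theorem 3 extends (3) to every limit law. In particular, deciding privately whether an event of limiting probability $a\in(0,1)$ has occurred incurs error probability at least

$$
\frac{2\varphi(\Phi^{-1}(a))-o(1)}{\sqrt n\,\sinh\epsilon}, \tag{4}
$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. This constant is also attained.

These bounds concern expectations, and the distinction matters for the conjecture. If a posterior mean is consistent in mean square and its Bayes risk is not $o(1/n)$, its mean squared distance from an $\epsilon$-differentially private estimate cannot be $o(1/n^2)$ (Theorem 4). Yet for every $\alpha>0$ there is a model with Bayes risk of order $n^{-\alpha}$ whose posterior mean can be released exactly with probability $1-\mathcal O(\ln n/\sqrt n)$ (Theorem 5). Thus the conjecture is false if the probability in its definition includes the sampling, even for problems much harder than parametric ones.

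For vector statistics, (2) applies to each coordinate and hence to the total variance. We do not determine the further cost of high dimension. Nor do we claim that the count is exactly extremal at finite $n$.

## 4 Methods

### 4.1 Data and differential privacy

The records take values in arbitrary measurable spaces. In Secs. A–C they are independent, with joint law $\mu$, and need not be identically distributed. Two data sets are *neighbours* if they differ in one record. A mechanism is $(\epsilon,\delta)$-differentially private if

$$
\Pr(M(x')\in E)\le e^\epsilon\Pr(M(x)\in E)+\delta
$$

for all neighbours $x,x'$ and all events $E$. When $\delta=0$ we omit it. Expectations include the randomness of both the data and the mechanism.

A *loss* is an even convex function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$. Projecting both $M$ and $T$ onto an interval preserves privacy and does not increase $\ell(M-T)$. We use this to reduce to bounded statistics.

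### 4.2 Geometric noise

For $J\in\{1,2,\dots,\infty\}$, let $G_J$ have probabilities $p_J(g)\propto e^{-\epsilon|g|}$ on the integers with $|g|\le J$. Put $\delta_J=p_J(J)$ for finite $J$, and $\delta_\infty=0$.

Adding $G_J$ to a count is $(\epsilon,\delta_J)$-differentially private. Indeed, a unit shift changes each probability by a factor of at most $e^\epsilon$, except at one end point of mass $\delta_J$.

For $G=G_\infty$, summing geometric series gives $\mathbb E|G|=1/\sinh\epsilon$ and, for $|t|<\epsilon$,

$$
\mathbb Ee^{tG}=\frac1{1-v(\cosh t-1)}.
$$

Hence $\mathbb EG^2=v$ and $\mathbb EG^4=v+6v^2$.

### 4.3 Alternative bound used in comparisons

For one record, the squared maximal correlation between the input and output of an $\epsilon$-differentially private mechanism is at most $\tanh^2(\epsilon/2)$ [10]. Let $\bar M=\mathbb E[M\mid X]$. Applying this bound to record $i$, with the other records $X_{-i}$ fixed, gives

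$$
\mathbb E\operatorname{Var}(\bar M\mid X_{-i})\le\sinh^2(\epsilon/2)\,\mathbb E\operatorname{Var}(M\mid X).
$$

The Efron–Stein inequality then gives $\operatorname{Var}\bar M\le\frac n{2v}\mathbb E\operatorname{Var}(M\mid X)$. Since

$$
\mathbb E(M-T)^2=\mathbb E\operatorname{Var}(M\mid X)+\mathbb E(\bar M-T)^2,
$$

the triangle and Cauchy–Schwarz inequalities yield $\gamma\ge 2v/(n+2v)$. This is better than (2) for small $n$ and loses a factor of two for large $n$. It is not used in the proofs below.

# Supplementary Information

## A Theoretical background

### A.1 Neighbourhoods in product spaces

We first show that allowing one record to change enlarges every event at least as much as a Gaussian shift of about $2/\sqrt n$. The induction uses a one-dimensional form of a transport estimate for Gaussian mixtures [16].

**Lemma 1.** *Let $\Delta>0$, $\lambda\in[0,1]$ and $\Psi(x)=(1-\lambda)\Phi(x)+\lambda\Phi(x+\Delta)$. Then $(\Phi^{-1}\circ\Psi)'\ge e^{-\Delta^2/8}$.*

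*Proof.* Let $\eta\sim\mathrm{Bernoulli}(\lambda)$ and fix $c\in(0,1)$. For $r\in[0,\Delta]$, define $x_r$ by $\mathbb E\,\Phi(x_r+r\eta)=c$, and put $d_r=\mathbb E\,\varphi(x_r+r\eta)$. Let $\mathbb E_r$ be expectation after reweighting $\eta$ by $\varphi(x_r+r\eta)/d_r$.

Differentiation in $r$ gives $\dot x_r=-\mathbb E_r\eta$, and so

$$
\frac{\dot d_r}{d_r}=-\mathbb E_r\big[(x_r+r\eta)(\eta-\mathbb E_r\eta)\big]=-r\operatorname{Var}_r\eta\ge-\frac r4 .
$$

Thus $d_\Delta/d_0\ge e^{-\Delta^2/8}$. This ratio is the derivative of $\Phi^{-1}\circ\Psi$ at $\Psi^{-1}(c)$. ∎

Put

$$
m_n=n+1+\ln n,\qquad \Delta_n=2/\sqrt{m_n},\qquad \tau_\Delta(a)=\Phi(\Phi^{-1}(a)+\Delta).
$$

The function $\tau_\Delta$ is increasing and concave on $[0,1]$, with $\tau_\Delta(0)=0$ and $\tau_\Delta(1)=1$.

**Lemma 2.** *Let $A\subseteq B$ be measurable sets of data sets with $n$ independent records. If $B$ contains every neighbour of every point of $A$, then $\mu(B)\ge\tau_{\Delta_n}(\mu(A))$.*

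*Proof.* For $n=1$, either $A$ is empty or $B$ is the whole space.

Assume the claim for $n$, write $\Delta=\Delta_n$, and consider $n+1$ records. Let $a(x)$ and $b(x)$ be the probabilities of the sections of $A$ and $B$ when the last record is $x$. Put $\bar a=\sup_xa(x)$. The induction hypothesis and the freedom to replace the last record give

$$
b(x)\ge\max\{\tau_\Delta(a(x)),\ \bar a\}.
$$

The cases $\bar a\in\{0,1\}$ are immediate, so let $\bar a=\Phi(z)$. If $\mu(A)\le\Phi(z-\Delta)$, then $\mu(B)\ge\bar a\ge\tau_\Delta(\mu(A))$, which suffices.

Otherwise, let $L$ be the affine function agreeing with $\tau_\Delta$ at $\Phi(z-\Delta)$ and $\Phi(z)$. Between these points $L\le\tau_\Delta$, and to their left $L\le\bar a$. Hence $b(x)\ge L(a(x))$ for every $x$, and so $\mu(B)\ge L(\mu(A))$.

Choose $\lambda$ in Lemma 1 so that $\mu(A)=\Psi(z-\Delta)$. Then $L(\mu(A))=\Psi(z)$, and therefore

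$$
\Phi^{-1}(\mu(B))-\Phi^{-1}(\mu(A))\ge\Delta e^{-\Delta^2/8}=\frac2{\sqrt{m_ne^{1/m_n}}}.
$$

Finally, $m_ne^{1/m_n}\le m_n+1+1/m_n\le m_{n+1}$, because $1/m_n\le1/(n+1)\le\ln(1+1/n)$. ∎

### A.2 Private tests

Suppose that an event has probability $u$ under an $(\epsilon,\delta_J)$-differentially private mechanism. Applying the definition to the event and its complement shows that its probability on a neighbouring data set is at most

$$
\beta(u)=\min\{e^\epsilon u+\delta_J,\ \ 1-e^{-\epsilon}(1-u-\delta_J),\ \ 1\}.
$$

The next lemma is the extremal property behind the tests of [15].

**Lemma 3.** *Let $u_k\in[0,1]$ satisfy $u_{k+1}\le\beta(u_k)$ for all $k\in\mathbb Z$, and let $k_0\in\mathbb Z$. There is a function $\chi:\mathbb Z\to[0,1]$ such that*

$$
\mathbb E\chi(k+G_J)\le u_k\quad(k\le k_0),\qquad \mathbb E\chi(k+G_J)\ge u_k\quad(k\ge k_0).
$$

*Proof.* We may take $k_0=0$. Let $H$ be the piecewise linear interpolation of $H(k)=\Pr(G_J\le k)$. The definition of $p_J$ gives

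$$
\begin{aligned}
H(k+1)&=e^\epsilon H(k)+\delta_J &&(-J-1\le k\le-1),\\
1-H(k)&=e^\epsilon(1-H(k+1))+\delta_J &&(-1\le k\le J-1).
\end{aligned}
$$

The successive branches of $\beta$ therefore meet at $H(-1)$ and $H(J-1)$. It follows that $\beta(H(r))=H(r+1)$ for all real $r\ge-J-1$, and that $\beta$ is strictly increasing on $[0,H(J-1)]$.

Choose $r\in[-J-1,J]$ with $H(r)=u_0$, allowing $r=\pm\infty$ when $J=\infty$. Forward induction gives $u_k\le H(r+k)$ for $k\ge0$.

Backward induction gives $u_k\ge H(r+k)$ for $k<0$. This is trivial if $H(r+k)=0$. Otherwise it follows from $\beta(u_k)\ge u_{k+1}\ge\beta(H(r+k))$ and strict monotonicity.

By the symmetry of $G_J$, the function $\chi(j)=\min\{1,(r+j+1)_+\}$ satisfies $\mathbb E\chi(k+G_J)=H(r+k)$. ∎

### A.3 The comparison theorem

Fix $s\ge\sqrt{m_n}/2$, and let $Z\sim N(0,s^2)$ have density $\varphi_s$ and be independent of $G_J$. The *rearrangement* of a real function $h$ of the data is

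$$
h^*(z)=\inf\{u:\ \mu(h\le u)\ge\Phi(z/s)\}.
$$

It is non-decreasing, and $h^*(Z)$ has the same law as $h(X)$.

**Theorem 1.** *Let $T$ be a bounded real statistic of $n$ independent records, and let $f=T^*$. For every loss $\ell$ and every real $(\epsilon,\delta_J)$-differentially private mechanism $M$,*

$$
\mathbb E\,\ell(M-T)\ \ge\ \int_{\mathbb R}\ \inf_{a\in\mathbb R}\ \sum_g p_J(g)\,\varphi_s(y-g)\,\ell\big(a-f(y-g)\big)\,dy. \tag{5}
$$

The right side is the Bayes risk of estimating $f(Z)$ from $Z+G_J$. It depends on $T$ only through its law.

*Proof.* We first split the loss into testing problems. Let $\ell'$ be the right derivative of $\ell$, with positive and negative parts $\ell'_+,\ell'_-\ge0$. For $u\in[0,1]$ define

$$
c_t(b,u)=\ell'_+(t-b)\,u+\ell'_-(t-b)\,(1-u).
$$

For all real $a$ and $b$,

$$
\ell(a-b)=\int c_t\big(b,\mathbf 1\{a>t\}\big)\,dt. \tag{6}
$$

With $h_t(x)=\Pr(M(x)>t)$, Tonelli's theorem gives

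$$
\mathbb E\,\ell(M-T)=\int\mathbb E\,c_t(T(X),h_t(X))\,dt .
$$

The coefficient of $u$ in $c_t(b,u)$ is $\ell'(t-b)$, which is non-increasing in $b$. The Hardy–Littlewood rearrangement inequality therefore gives

$$
\mathbb E\,c_t(T(X),h_t(X))\ge\mathbb E\,c_t(f(Z),h_t^*(Z)). \tag{7}
$$

Next we show that the rearranged test still obeys the privacy constraint. Put $u=h_t^*(z)$, and apply Lemma 2 to $A=\{h_t\le u\}$ and $B=\{h_t\le\beta(u)\}$. Since $\mu(A)\ge\Phi(z/s)$ and $1/s\le\Delta_n$, we get $\mu(B)\ge\Phi((z+1)/s)$. Thus

$$
h_t^*(z+1)\le\beta(h_t^*(z)).
$$

Fix $w\in[0,1)$ and write $f_k=f(w+k)$, $\pi_k=\varphi_s(w+k)$ and $u_k=h_t^*(w+k)$. There is a function $\chi:\mathbb Z\to[0,1]$ with

$$
c_t(f_k,u_k)\ge c_t\big(f_k,\mathbb E\chi(k+G_J)\big)\quad\text{for all }k.
$$

If all $f_k\le t$, take $\chi=0$. If all $f_k>t$, take $\chi=1$. Otherwise apply Lemma 3 at the last index $k_0$ with $f_{k_0}\le t$. This works because $\ell'(t-f_k)$ is non-negative up to that index and non-positive after it.

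As $c_t$ is affine in its second argument,

$$
\sum_k\pi_kc_t(f_k,u_k)\ \ge\ \sum_j\big[\chi(j)C_j^+(t)+(1-\chi(j))C_j^-(t)\big]\ \ge\ \sum_j\min\{C_j^+(t),C_j^-(t)\}, \tag{8}
$$

where $C_j^\pm(t)=\sum_k\pi_k\,p_J(j-k)\,\ell'_\pm(t-f_k)$.

It remains to combine the tests into one estimate. The difference $C_j^+-C_j^-$ is non-decreasing in $t$. It is non-positive below the range of $f$ and non-negative above it. Hence there is a finite $a_j$ such that the minimum in (8) is $C_j^+$ for $t<a_j$ and $C_j^-$ for $t>a_j$. By (6),

$$
\int\min\{C_j^+(t),C_j^-(t)\}\,dt=\sum_k\pi_k\,p_J(j-k)\,\ell(a_j-f_k).
$$

This is at least the integrand of (5) at $y=w+j$. Integrating (8) over $t$ and $w$, and using (7), proves the theorem. ∎

## B Mean squared error

### B.1 The problem on the line

For squared error and $J=\infty$, the right side of (5) is $\mathbb E\operatorname{Var}(f(Z)\mid Z+G)$. We now bound it uniformly in $f$. Put

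$$
b=1/s^2,\qquad \kappa=v\,e^{-b(1+6v)/2}.
$$

**Lemma 4.** *For every real $t$, the law $\nu_t(g)\propto e^{-\epsilon|g|-bg^2/2+tg}$ on $\mathbb Z$ has variance at least $\kappa$.*

*Proof.* Consider first the discrete Gaussian $D_{c,t}(g)=e^{-cg^2/2+tg}/\Theta_c(t)$, where $c>0$. Its variance is smallest at $t=0$. This is due to Regev and Stephens-Davidowitz [17], whose argument we recall.

Passing to the sum and difference of two summation indices gives

$$
\Theta_c(x+y)\Theta_c(x-y)=\sum_{i=0}^1\vartheta_i(x)\vartheta_i(y),\qquad \vartheta_i(x)=\sum_{u\equiv i\ (\mathrm{mod}\ 2)}e^{-cu^2/4+xu}.
$$

The Cauchy–Schwarz inequality, with $x+y=t$ and $x-y=h$, yields

$$
\Theta_c(t)^2\Theta_c(h)^2\le\Theta_c(t+h)\Theta_c(t-h)\Theta_c(0)^2 .
$$

Taking logarithms and letting $h\to0$ gives $(\ln\Theta_c)''(t)\ge(\ln\Theta_c)''(0)$. These second derivatives are the two variances.

Now $e^{-\epsilon|g|}$ is a mixture of the functions $e^{-\lambda g^2/2}$ with $\lambda>0$, since the Laplace density is a Gaussian scale mixture. Thus $\nu_t=\int D_{c,t}\,\omega_t(dc)$ for probability measures $\omega_t$ satisfying

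$$
\frac{d\omega_t}{d\omega_0}(c)\ \propto\ \frac{\Theta_c(t)}{\Theta_c(0)}=\sum_gD_{c,0}(g)\cosh(tg).
$$

Under $D_{c,0}$, the variable $|g|$ decreases stochastically with $c$. So both this density and $\operatorname{Var}D_{c,0}$ are non-increasing in $c$. The law of total variance and Chebyshev's association inequality give

$$
\operatorname{Var}\nu_t\ge\int\operatorname{Var}D_{c,0}\ \omega_t(dc)\ge\int\operatorname{Var}D_{c,0}\ \omega_0(dc)=\operatorname{Var}\nu_0 .
$$

Finally, Jensen's inequality for the law of $G$ reweighted by $G^2/v$ gives

$$
\operatorname{Var}\nu_0\ge\mathbb E\big[G^2e^{-bG^2/2}\big]\ge v\exp\Big(-\frac{b\,\mathbb EG^4}{2v}\Big)=\kappa .\qquad∎
$$

Write $Z=K+W$, with $K$ an integer and $W\in[0,1)$. The observation $Z+G$ reveals $W$, so we first condition on $W$. The passage from a Lipschitz contraction to a spectral gap is standard; see [18].

**Lemma 5.** *For bounded measurable $f$,*

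$$
\mathbb E\operatorname{Var}(f(Z)\mid Z+G)\ge b\kappa\,\mathbb E\operatorname{Var}(f(Z)\mid W).
$$

*Proof.* Work conditionally on $W=w$, and let $Y=K+G$. Given $Y=j$, the noise $G$ has law $\nu_{b(w+j)}$. The derivative in $t$ of the mean of $\nu_t$ is its variance, so Lemma 4 gives

$$
\mathbb E[K\mid Y=j+1]-\mathbb E[K\mid Y=j]\le1-b\kappa .
$$

The conditional law of $K$ increases stochastically with $j$, because $p_\infty(j+1-k)/p_\infty(j-k)$ is non-decreasing in $k$. Couple consecutive conditional laws monotonically. For bounded $h$ on $\mathbb Z$, this shows that $\tilde h(j)=\mathbb E[h(K)\mid Y=j]$ satisfies

$$
\operatorname{Lip}(\tilde h)\le(1-b\kappa)\operatorname{Lip}(h).
$$

The same bound holds for $Ph(k)=\mathbb E\,\tilde h(k+G)$.

On square-integrable functions of $K$, the operator $P$ is a positive semidefinite self-adjoint contraction that preserves means. Let $h$ be bounded, with mean zero and variance one. Jensen's inequality for the spectral measure gives, for every integer $r\ge1$,

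$$
\langle h,Ph\rangle^r\le\langle h,P^rh\rangle\le\|P^rh\|_2\le(1-b\kappa)^r\operatorname{Lip}(h)\sqrt{\operatorname{Var}K}.
$$

Taking $r$th roots and letting $r\to\infty$ gives $\langle h,Ph\rangle\le1-b\kappa$. Therefore

$$
\mathbb E\operatorname{Var}(h(K)\mid Y)=1-\langle h,Ph\rangle\ge b\kappa .
$$

Apply this to the standardised version of $k\mapsto f(w+k)$ whenever that function is not constant, and average over $w$. ∎

**Lemma 6.** *For bounded non-decreasing $f$,*

$$
\operatorname{Var}\mathbb E[f(Z)\mid W]\le\sinh(b)\operatorname{Var}f(Z).
$$

*Proof.* Let $Z_w$ have the law of $Z$ given $W=w$. For any $w,w'$, choose $d\in[0,1)$ with $w+d\equiv w'\pmod 1$. Then $Z_w+d$ and $Z_{w'}$ lie on the same lattice. Their likelihood ratio is proportional to $\varphi_s(z-d)/\varphi_s(z)$, which is non-decreasing. Hence $Z_{w'}$ is stochastically smaller than $Z_w+1$.

Averaging over either index gives

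$$
\mathbb Ef(Z-1)\le\mathbb E[f(Z)\mid W]\le\mathbb Ef(Z+1).
$$

The length of this interval is $\operatorname{Cov}(f(Z),L_+-L_-)$, where $L_\pm=e^{\pm bZ-b/2}$. Since $\mathbb E(L_+-L_-)^2=4\sinh b$, the squared length is at most $4\sinh(b)\operatorname{Var}f(Z)$. A variable confined to an interval has variance at most a quarter of its squared length. ∎

### B.2 The sharp constant

**Theorem 2.** *Let $T$ be a square-integrable real statistic of $n$ independent records, and let $M$ be $\epsilon$-differentially private. Then*

$$
\mathbb E(M-T)^2\ \ge\ \frac{4v}{n+\ln n+23+33v}\,\operatorname{Var}T .
$$

*For a count of $n$ fair coins, there is an $\epsilon$-differentially private $M$ with $\mathbb E(M-T)^2=\frac{4v}{n+4v}\operatorname{Var}T$.*

*Proof.* Projecting onto larger and larger intervals reduces the lower bound to bounded $T$. For any $0<b\le4/m_n$, Theorem 1 and Lemmas 5 and 6 give

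$$
\mathbb E(M-T)^2\ge bv\,e^{-b(1+6v)/2}(1-\sinh b)\operatorname{Var}T .
$$

On $[0,1/2]$ we have $1-\sinh b\ge e^{-3b/2}$, because the difference is concave and non-negative at both end points. For such $b$, the coefficient of $\operatorname{Var}T$ is at least $bve^{-cb}$, where $c=3v+2$.

Choose $1/b=\max\{m_n/4,\,c\}$. Then $b\le1/2$ and $cb\le1$, so

$$
\frac{e^{cb}}b\le\frac1b+(e-1)c\le\frac{m_n}4+ec\le\frac{n+\ln n+23+33v}4 .
$$

This proves the lower bound.

For the count, $\operatorname{Var}T=n/4$, and

$$
M=\frac n2+\frac n{n+4v}\Big(T+G-\frac n2\Big)
$$

has mean squared error $nv/(n+4v)$. ∎

### B.3 Maximal correlation and lost observations

For a mechanism with any output space, $\mathbb E[T\mid M]$ is a post-processing of $M$. Thus

$$
\operatorname{Var}\mathbb E[T\mid M]\le(1-\gamma(n,\epsilon))\operatorname{Var}T .
$$

It follows that $1-\gamma(n,\epsilon)$ is the supremum of the squared maximal correlation between $n$ independent records and an $\epsilon$-differentially private output.

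Maximal correlation is symmetric, so a square-integrable real $M$ also satisfies $\operatorname{Var}\mathbb E[M\mid X]\le(1-\gamma)\operatorname{Var}M$. Suppose that $M$ is unbiased in a model with Fisher information $\mathcal I$ per record, and that the Cramér–Rao inequality applies to $\mathbb E[M\mid X]$. Then

$$
\operatorname{Var}M\ge\frac1{(n-n\gamma)\,\mathcal I}.
$$

By (2), $n\gamma\to4v$ for fixed $\epsilon$.

## C Different loss functions

### C.1 Statistics with a limit law

Every law on $\mathbb R$ is the law of $q(\zeta)$, where $\zeta$ is standard normal and $q$ is non-decreasing. We write $q'$ for the derivative of $q$, which exists almost everywhere, and take $\zeta$ independent of $G_J$.

**Theorem 3.** *Fix $\epsilon$ and $J$. Let $T_n$ be real statistics of $n$ independent records that converge in distribution to $q(\zeta)$, and let $M_n$ be $(\epsilon,\delta_J)$-differentially private. For every loss $\ell$,*

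$$
\liminf_{n\to\infty}\mathbb E\,\ell\Big(\frac{\sqrt n}2(M_n-T_n)\Big)\ge\mathbb E\,\ell\big(q'(\zeta)\,G_J\big). \tag{9}
$$

*For absolute error, the singular part of $q$ also contributes:*

$$
\liminf_{n\to\infty}\frac{\sqrt n}2\,\mathbb E|M_n-T_n|\ge\mathbb E|G_J|\int\varphi\,dq. \tag{10}
$$

*Both bounds hold with $G$ in place of $G_J$ if $M_n$ is $(\epsilon,\delta(n))$-differentially private with $\delta(n)\to0$.*

*Proof.* Project $T_n$ and $M_n$ onto $[-n,n]$, which leaves the limit law unchanged. Take $s=\sqrt{m_n}/2$, and let $f_n$ be the rearrangement of $\frac{\sqrt n}2T_n$. Convergence of quantiles gives

$$
f_n(sz_n)/s\to q(z)\quad\text{whenever }z_n\to z\text{ and }q\text{ is continuous at }z. \tag{11}
$$

Fix a finite $I\le J$. For vectors $u=(u_g)_{|g|\le I}$ define

$$
\Lambda(u)=\inf_a\sum_{|g|\le I}p_J(g)\,\ell(a+u_g).
$$

This function is finite and convex, hence continuous. When $u_g=rg$ for a real $r$, the expression being minimised is even and convex in $a$. Its minimum is then $\lambda(r)=\sum_{|g|\le I}p_J(g)\ell(rg)$.

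The integrand in (5) is at least

$$
\min_{|g|\le I}\varphi_s(y-g)\ \cdot\ \Lambda\big((f_n(y)-f_n(y-g))_g\big).
$$

Let $z_1<z_2$ be continuity points of $q$. By (11), the average of $f_n(y)-f_n(y-g)$ over $y\in[sz_1,sz_2]$ satisfies

$$
\frac1{s(z_2-z_1)}\left(\int_{sz_2-g}^{sz_2}f_n-\int_{sz_1-g}^{sz_1}f_n\right)\ \longrightarrow\ g\,\frac{q(z_2)-q(z_1)}{z_2-z_1}.
$$

By Jensen's inequality, the contribution of this interval to (5) has lower limit at least

$$
(z_2-z_1)\ \min_{[z_1,z_2]}\varphi\ \cdot\ \lambda\Big(\frac{q(z_2)-q(z_1)}{z_2-z_1}\Big). \tag{12}
$$

Sum (12) over a finite partition whose end points are continuity points of $q$. Then let the partitions exhaust $\mathbb R$, with mesh tending to zero. The difference quotients converge to $q'$ almost everywhere, so Fatou's lemma gives the lower bound $\mathbb E\lambda(q'(\zeta))$. Letting $I$ increase to $J$ proves (9).

For $\ell(x)=|x|$, the expression (12) equals $\lambda(1)\,(q(z_2)-q(z_1))\min_{[z_1,z_2]}\varphi$. Fatou's lemma for the measure $dq$ then gives (10).

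If $\delta(n)\to0$, then $\delta(n)\le\delta_J$ eventually for each finite $J$. The last claim follows by letting $J\to\infty$, since $p_J(g)\ge p_\infty(g)$ for $|g|\le J$. ∎

Bound (3) follows by applying (9) to the standardised statistic, with $q(z)=z$ and the loss $\ell(2\sigma\,\cdot)$. Bound (4) is (10) for a function $q$ with one unit jump at $\Phi^{-1}(1-a)$.

### C.2 Example: coin counts

Let $S$ count $n$ fair coins, and put

$$
T_n=q\Big(\frac{2S-n}{\sqrt n}\Big),\qquad M_n=q\Big(\frac{2(S+G_J)-n}{\sqrt n}\Big).
$$

For $q(z)=z$, the scaled error $\frac{\sqrt n}2(M_n-T_n)$ equals $G_J$. So (9) is attained for every loss.

If $q$ has a bounded continuous derivative, the scaled error converges in distribution to $q'(\zeta)G_J$ and is bounded by a multiple of $|G_J|$. Then (9) is attained for every loss of polynomial growth.

Suppose that $q$ has one unit jump, at $z$. Given $G_J=g$, an error occurs on $|g|$ consecutive values of $S$. Each has probability $(2\varphi(z)+o(1))/\sqrt n$, and at most $1/\sqrt n$. Dominated convergence shows that (10), and hence (4), is attained.

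The count also occurs in the regression model of [1]. Take one input dimension, with inputs $x_i$ and targets $y_i$ that are independent fair signs. For fixed precisions $\lambda,\lambda_0$, the posterior mean is $\lambda\sum_ix_iy_i/(\lambda_0+\lambda n)$. This is an affine function of the number of records with $x_iy_i>0$. Restricting attention to Bayesian estimates therefore does not raise the constant in (2) or (3).

## D Bayesian estimates in more difficult problems

### D.1 Convergence rate in mean square

Theorems 2 and 3 measure difficulty by sampling fluctuations. It can also be measured by the Bayes risk. Let $\theta$ be a square-integrable real function of the model parameter, and put

$$
T_n=\mathbb E[\theta\mid X_1,\dots,X_n],\qquad R_n=\mathbb E(T_n-\theta)^2 .
$$

Expectations now include the prior. An elementary argument gives the conjectured rate in mean square.

**Theorem 4.** *If $R_n\to0$ and each $M_n$ is $\epsilon$-differentially private, then*

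$$
\limsup_{n\to\infty}n^2\,\mathbb E(M_n-T_n)^2\ \ge\ e^{-\epsilon}\limsup_{n\to\infty}nR_n .
$$

*Proof.* Let $M_n'$ run $M_n$ with the last record replaced by a fixed value. By privacy,

$$
\mathbb E(M_n-T_n)^2\ge e^{-\epsilon}\,\mathbb E(M_n'-T_n)^2 .
$$

The best predictor of $T_n$ from the first $n-1$ records is $T_{n-1}$. So the right side is at least $e^{-\epsilon}\,\mathbb E(T_n-T_{n-1})^2=e^{-\epsilon}(R_{n-1}-R_n)$.

If the left side is eventually at most $C/n^2$, summation gives $R_n\le e^\epsilon C/n$ for large $n$. ∎

### D.2 Example: a posterior that can be released exactly

There is no corresponding bound in probability. We use Shamir's secret sharing [19] to make information arrive in rare jumps, between which the posterior is stable.

**Theorem 5.** *For every $\alpha>0$ there are a model of independent identically distributed records, a prior, and a bounded real function $\theta$ of the parameter with the following properties.*

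1. *The Bayes risk $R_n$ is of exact order $n^{-\alpha}$.*
2. *For every fixed $\epsilon>0$ there are $\epsilon$-differentially private mechanisms $M_n$ such that, uniformly over the parameter,*
$$
\Pr(M_n\ne T_n)=\mathcal O(\ln n/\sqrt n).
$$

*Proof.* **The model.** Let $\xi_1,\xi_2,\dots$ be independent fair signs, and set $\theta=\sum_{k\ge1}2^{-\alpha k/2}\xi_k$.

For each level $k\ge1$, let $\mathbb F_k$ be the field with $8^k$ elements, and fix an injection of $\{-1,1\}^k$ into it. Let $P_k$ be a polynomial over $\mathbb F_k$ of degree less than $2^k$. Its coefficient of degree $2^k-1$ is the image of $(\xi_1,\dots,\xi_k)$, and all its other coefficients are independent and uniform. The parameter is the sequence $(P_k)$, and this description specifies its prior.

A record is blank with probability $1/2$. Otherwise it is the sequence $(A_k,P_k(A_k))_{k\ge1}$, with independent uniform evaluation points $A_k\in\mathbb F_k$.

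**The posterior.** Let $N$ be the largest level $k$ at which the data contain at least $2^k$ distinct evaluation points, with $N=0$ if there is none. Interpolation at that level reveals the *word* $(\xi_1,\dots,\xi_N)$.

Condition on the blanks and the evaluation points. The law of the observations at levels $k\le N$ depends on the signs only through this word. At each level $k>N$ there are at most $2^k-1$ distinct points, and the values at them are independent and uniform whatever the signs are. The remaining signs thus keep their prior law, and

$$
T_n=\sum_{k\le N}2^{-\alpha k/2}\xi_k,\qquad R_n=\frac{\mathbb E\,2^{-\alpha N}}{2^\alpha-1}.
$$

We always have $2^N\le n$. For $n\ge16$, choose $k$ with $n/16<2^k\le n/8$. Until $2^k$ distinct points have appeared at level $k$, each record supplies a new one with probability at least $3/8$. Hoeffding's inequality gives $\Pr(N<k)\le e^{-n/8}$. This proves the first property.

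**The mechanism.** Discard the levels above $\log_2n$, which leaves a finite data space. Call a data set *valid* if it has positive probability under some parameter. Every valid data set has a well-defined word.

For any data set $x$ and any word $\omega$ of length at most $\log_2n$, let $d(x,\omega)$ be the least number of replacements that turn $x$ into a valid data set with word $\omega$. Set it to $n$ if there is no such data set. This score changes by at most one between neighbours.

Select $\omega$ with probability proportional to $e^{-\epsilon d(x,\omega)/2}$, and output the corresponding partial sum. This is the exponential mechanism [20] with an inverse sensitivity score [6]. It is $\epsilon$-differentially private on all data sets, valid or not.

**Accuracy.** Let $S$ be the number of non-blank records, and put $L=\lceil4\ln n/\epsilon\rceil$. Take $n$ large enough that $L\le n/8$. Consider the event that

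- $S\ge n/4$;
- $S$ is more than $L$ away from every power of two; and
- the $S$ evaluation points at level $k=\lfloor\log_2S\rfloor$ are distinct.

The first condition fails with probability at most $e^{-n/8}$. When it holds, at most five powers of two are relevant to the second. They contribute failure probability at most $5(2L+1)/\sqrt n$. Given $S\ge n/4$, the third condition fails with probability at most $S^2/(2\cdot8^k)\le16/n$. None of these bounds depends on the parameter.

On this event $N=k$. Let $x'$ be a valid data set within $L$ replacements of the data. It shares more than $2^k$ distinct evaluations with the data at level $k$, and it has fewer than $2^{k+1}$ non-blank records. It therefore has the same word.

The true word thus has score zero, and every other word has score greater than $L$. There are fewer than $2n$ words, so the mechanism selects a wrong one with probability at most $2ne^{-\epsilon L/2}\le2/n$. Adding the failure probabilities proves the second property. ∎

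The selected word determines the whole posterior distribution of $\theta$, so that too is released exactly. For $\alpha<1$ the estimation problem is harder than a regular parametric one, while the private estimate converges to the non-private one in probability faster than any prescribed rate. The mean squared distance required by Theorem 4 comes entirely from an event of vanishing probability.
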